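# Minimax Exponents for Marginal Eigenvalues and Partial Derivatives of a Function-Valued Process under a Rough Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process $X(s,t)$, with $s\in[0,1]^{p_1}$ and $t\in[0,1]^{p_2}$, is observed on $n$ subjects at $M$ times each. Every visit yields noisy values at a fixed number $L\ge2$ of possibly dependent locations. The design density is unknown and is only assumed to be bounded above and below. The mean and the same-time covariance have Hölder smoothness $\alpha>p_1/2$ in location and $\beta$ in time. We prove that the minimax risk for a fixed eigenvalue of the marginal kernel, bounded away from zero, is $n^{-1/2}+(nM)^{-1/\kappa+o(1)}$ up to constants, where

$$\kappa=\frac{p_1}{\alpha}+\frac{p_1}{\alpha+p_1}+\frac{p_2}{\beta}.$$

The middle term comes from positive semidefiniteness. Without a time variable, the threshold for root-$n$ estimation is $\alpha=p_1/\sqrt2$. For $M$ below an explicit power of $n$, we also find the pointwise minimax exponents for partial derivatives of the marginal kernel off the diagonal and, when $\alpha>p_1$, of eigenfunctions with separated eigenvalues.

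## 1. Introduction

In sparse functional data analysis, integration improves rates. For curves on an interval, the covariance is estimated at a bivariate smoothing rate, its eigenfunctions at a univariate rate, and its eigenvalues at the root-$n$ rate. See Hall et al. [1] and Li and Hsing [2].

When a whole curve is recorded at each time, Chen et al. [3] base functional principal component analysis (FPCA) on the marginal kernel, which is the same-time covariance integrated over time. Ma et al. [4] estimate this kernel, its eigenvalues and, following Liu and Müller [5], the derivatives of its eigenfunctions. In their bounds, integration removes the variance cost of smoothing in time. Their model allows domains of any dimension and dependent sampling locations. Their theory treats intervals and assumes design densities with bounded second derivatives.

We ask how far these conclusions extend when the design density is merely bounded above and below. There are three thresholds. For bounded $M$, and within the smoothness ranges given in the abstract, the classical exponent is retained exactly when

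$$\frac{p_2}{\beta}\le2\ \ \text{(kernel)},\qquad \frac{p_1}{\alpha}+\frac{p_2}{\beta}\le2\ \ \text{(eigenfunctions)},\qquad \kappa\le2\ \ \text{(eigenvalues)}.$$

Beyond each threshold we find the new exponent. For twice differentiable covariances and $p_1=1$, the three conditions allow $p_2$ up to $4$, $3$ and $2$. At $p_2=3$ the eigenvalue rate is $n^{-3/7+o(1)}$.

Recent minimax theory for FPCA concerns independent uniform locations (Yan and Yao [6]) or synchronous grids (Holzmann and Wilk [7]), where there is no design density to learn. Integrating a regression estimate over some of its arguments goes back to Linton and Nielsen [8] and Newey [9]. Robins et al. [10] obtain lower bounds for functionals by perturbing two nuisance functions together. The closest work on rough designs that we know is by Aronow and Lopatto [11], who study a regression variance by randomizing the design density and matching moments. We use that general strategy, with moment matching of the kind used for unseen species by Wu and Yang [12]. Our upper bounds use minimax linear weights [13, 14], and the quality of random points for integrating Sobolev functions is studied in [15]. The additional difficulty here is that a covariance is positive semidefinite. This changes the eigenvalue exponent, and it prevents us from perturbing different parts of the kernel independently.

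Section 2 gives the model and estimators, Section 3 the results, and Section 4 their limits. The proofs are in the Appendix.

## 2. Models and Estimation

### 2.1. Representations

Let $\mathcal S=[0,1]^{p_1}$ and $\mathcal T=[0,1]^{p_2}$. Write

$$\mu(s,t)=EX(s,t),\qquad K(s,u,t)=\operatorname{cov}\{X(s,t),X(u,t)\},\qquad G(s,u)=\int_{\mathcal T}K(s,u,t)\,dt .$$

The operator with kernel $G$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\psi_j$. The symbol $\partial^d$ denotes $d$ derivatives in the first coordinate of $s$, where $0\le d<\alpha$.

For $r>0$, let $r^-$ be the largest integer strictly below $r$. The Hölder norm of order $r$ on $[0,1]$ is

$$\max_{k\le r^-}\|g^{(k)}\|_\infty+\sup_{x\ne y}\frac{|g^{(r^-)}(x)-g^{(r^-)}(y)|}{|x-y|^{r-r^-}} .$$

For a function of several variables, $\|g\|_*$ is the supremum of these norms over all sections along one coordinate. We take $r=\alpha$ for coordinates of $\mathcal S$ and $r=\beta$ for coordinates of $\mathcal T$.

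Let $\mathcal H(B)=\{g:\|g\|_*\le B\}$, with the domain determined by context. Let $\mathcal P(B)$ consist of its members on $\mathcal S^2\times\mathcal T$ that are symmetric and positive semidefinite in $(s,u)$ for every $t$. Let $\mathcal P_0(B)$ consist of those that do not depend on $t$. We have

$$\|gg'\|_*\le C\|g\|_*\|g'\|_*,\qquad \|G\phi\|_*\le B\|\phi\|_{L^1}\quad\text{for }G\in\mathcal P_0(B).\tag{1}$$

Put

$$a=\frac{p_1}{\alpha},\quad b=\frac{p_2}{\beta},\quad \kappa=a+\frac{a}{1+a}+b,\quad \tau_1=2a+\max(2,b),\quad \tau_2=a+\max(2,a+b).$$

Both $\tau_1$ and $\tau_2$ exceed $\max(2,\kappa)$.

### 2.2. Estimation

The data are the design points and

$$Y_{iml}=X_i(S_{iml},T_{im})+\varepsilon_{iml},\qquad i\le n,\quad m\le M,\quad l\le L .$$

There are $N=nM$ visits. The number $L\ge2$ is fixed, while $M$ may depend on $n$. We include ordinary FPCA as the case $p_2=0$, where we require $M=1$. The constants $B$ and $c_0$ below are those of Assumptions 1–3 in Section 3.

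We use two devices. The first is a local kernel. A *$\delta$-box* at a point $z$ is a box $I$ in the domain that contains $z$, with sides $h=\delta^{1/\alpha}$ in location coordinates and $\delta^{1/\beta}$ in time coordinates. Consider the polynomials on $I$ of degree at most $r^-$ in each coordinate. Let $\omega_{z,d}$ be the one that represents $P\mapsto\partial^dP(z)$ in $L^2(I)$, extended by zero. It is a product of univariate kernels. Scaling and Taylor's formula, applied one coordinate at a time with the differentiated coordinate last, give

$$\|\omega_{z,d}\|_\infty|I|\le Ch^{-d},\qquad \Big|\int\omega_{z,d}\,g-\partial^dg(z)\Big|\le C\|g\|_*\,\delta h^{-d}.\tag{2}$$

The second device is calibration. Take $N'$ design points $Z_{im}$, a function $\omega$ supported on a box $A$, and a function class $\mathcal F$. The *weights for $(\omega,\mathcal F)$* minimize

$$\sup_{g\in\mathcal F}\Big|\int\omega g-\sum_{i,m}w_{im}g(Z_{im})\Big|\quad\text{subject to}\quad |w_{im}|\le\frac{8\|\omega\|_\infty}{c_0N'}1_A(Z_{im}).\tag{3}$$

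No design density is estimated. We keep at most $n^{\tau_1+\tau_2}$ visits per subject. This does not change the order of any upper bound below, and it ensures $\log N\le C\log n$.

**Step 1. The mean.** Divide half of the subjects into $\lceil C_1\log N\rceil$ groups of equal size $n'$, where $C_1$ is a large constant. Put $\delta=(n'M)^{-1/(2+a+b)}$. Take a grid in $\mathcal S\times\mathcal T$ of mesh $N^{-1/\min(\alpha,\beta,1)}$. For each grid point $z$ and each group, compute $\sum w_{im}Y_{im1}$, using the weights for $(\omega_{z,0},\mathcal H(B))$ at the points $(S_{im1},T_{im})$. Take the median over groups. Let $\hat\mu\in\mathcal H(B)$ minimize the largest deviation from these medians.

The remaining steps use the other subjects, with $Z_{im}=(S_{im1},S_{im2},T_{im})$ and

$$R_{im}=\{Y_{im1}-\hat\mu(S_{im1},T_{im})\}\{Y_{im2}-\hat\mu(S_{im2},T_{im})\}.$$

Let $B'$ be a sufficiently large constant.

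**Step 2. The kernel.** Put $\delta=N^{-1/\tau_1}$ and regard $\omega=\omega_{(s_0,u_0),d}$ as a function of $(s,u,t)$. Estimate $\partial^dG(s_0,u_0)$ by $\sum w_{im}R_{im}$, with the weights for $(\omega,\mathcal H(B'))$.

**Step 3. The eigenvalues.** With the weights for $(1,\mathcal P(B')-\mathcal P(B'))$, set

$$\hat Q(\phi)=\sum w_{im}R_{im}\phi(S_{im1})\phi(S_{im2}).$$

Let $\hat G$ minimize $\sup_{\|\phi\|_*\le1}|\hat Q(\phi)-\langle\phi,G'\phi\rangle|$ over $G'$ in the compact set $\mathcal P_0(B)$. Denote its eigenpairs by $(\hat\lambda_j,\hat\psi_j)$.

**Step 4. The eigenfunction derivatives.** Put $\delta=N^{-1/\tau_2}$ and regard $\omega=\omega_{s_0,d}$ as a function of $(s,u,t)$. With the weights for $(\omega,\mathcal H(B'))$, set $\hat T(\phi)=\sum w_{im}R_{im}\phi(S_{im2})$. Estimate $\partial^d\psi_j(s_0)$ by $\hat T(\hat\psi_j)/\hat\lambda_j$ if $\hat\lambda_j\ge\lambda_0/2$, and by zero otherwise. Here $\lambda_0$ is the constant in Assumption 4.

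## 3. Asymptotic Theory

Fix an index $j$, constants $\lambda_0>0$ and $c_0\in(0,1)$, and distinct interior points $s_0,u_0$ of $\mathcal S$. The radius $B$ is fixed and sufficiently large in terms of the other fixed parameters. Positive constants $c,C$ may depend on all fixed parameters, but not on $n$ or $M$.

**Assumption 1.** The $X_i$ are i.i.d. jointly measurable processes. The design vectors $(S_{im1},\dots,S_{imL},T_{im})$ are i.i.d. The errors are i.i.d. with mean zero. These three families are independent, $\sup_{s,t}EX(s,t)^4\le B$, and $E\varepsilon_{iml}^4\le B$.

**Assumption 2.** The design vector has a density $f$, symmetric in the $L$ locations, with $c_0\le f\le1/c_0$.

**Assumption 3.** $\mu\in\mathcal H(B)$ and $K\in\mathcal P(B)$.

**Assumption 4.** $\lambda_j\ge\lambda_0$, and $|\lambda_j-\lambda_k|\ge\lambda_0$ for all $k\ge1$ with $k\ne j$.

For a real parameter $\theta$, let $\mathcal R(\theta)=\inf_{\hat\theta}\sup E|\hat\theta-\theta|$. The infimum is over all estimators, and the supremum is over all laws satisfying Assumptions 1–4. For eigenfunctions, the loss is minimized over the sign of $\psi_j$. Write

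$$\ell_N=\exp(-C\sqrt{\log N})=N^{-o(1)}.$$

All statements hold for sufficiently large $n$.

### 3.1. Rates for the Marginal Kernel and Its Derivatives

**Theorem 1.** *Under Assumptions 1–4, let $\alpha>p_1/2$, $0\le d<\alpha$ and $M\le n^{\tau_1/2-1}$. Then*

$$c\,\ell_N N^{-(1-d/\alpha)/\tau_1}\le\mathcal R\{\partial^dG(s_0,u_0)\}\le CN^{-(1-d/\alpha)/\tau_1}.$$

*If $b\le2$, the factor $\ell_N$ can be omitted.*

### 3.2. Rates in FPCA

**Theorem 2.** *Under Assumptions 1–4, let $\alpha>p_1$, $0\le d<\alpha$ and $M\le n^{\tau_2/2-1}$. Then*

$$c\,\ell_N N^{-(1-d/\alpha)/\tau_2}\le\mathcal R\{\partial^d\psi_j(s_0)\}\le CN^{-(1-d/\alpha)/\tau_2}.$$

*If $a+b\le2$, the factor $\ell_N$ can be omitted.*

**Theorem 3.** *Under Assumptions 1–4, let $\alpha>p_1/2$. For every $M$, with $M=1$ if $p_2=0$,*

$$c\{n^{-1/2}+\ell_NN^{-1/\kappa}\}\le\mathcal R(\lambda_j)\le C\rho_n,\qquad \rho_n=n^{-1/2}+\Big(\frac{\log^8N}{N}\Big)^{1/\kappa}.$$

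**Remark 1.** Four special cases show the content of these results.

(1) *The setting of [4].* Here $p_1=p_2=1$, $\alpha=d+2$ and $\beta=2$. For bounded $M$, the three risks have exact orders $n^{-1/(d+3)}$, $n^{-2/(2d+5)}$ and $n^{-1/2}$. No derivative of the design density is needed.

(2) *A multivariate index $t$.* Take $p_1=1$, $\alpha=\beta=2$, $d=0$ and bounded $M$. The risk is $n^{-e+o(1)}$, with $e$ as follows.

| $p_2$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| kernel | 1/3 | 1/3 | 1/3 | 1/3 | 2/7 |
| eigenfunction | 2/5 | 2/5 | 2/5 | 1/3 | 2/7 |
| eigenvalue | 1/2 | 1/2 | 3/7 | 6/17 | 3/10 |

(3) *Designs that are dense in $t$.* If $\kappa>2$, the number of visits needed for root-$n$ estimation of $\lambda_j$ is $M=n^{\kappa/2-1+o(1)}$.

(4) *Ordinary FPCA.* If $p_2=0$, then $\kappa<2$ is equivalent to $a^2<2$. Root-$n$ estimation of $\lambda_j$ is therefore possible for $\alpha>p_1/\sqrt2$ and impossible for $p_1/2<\alpha<p_1/\sqrt2$. For twice differentiable covariances on a three-dimensional domain, the rate is $n^{-10/21+o(1)}$.

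**Remark 2.** The form of $\kappa$ has a simple explanation. A general smooth function of $(s,u,t)$ can carry $\delta^{-2a-b}$ independent bumps of height $\delta$. A covariance must support its off-diagonal bumps with variance on the diagonal. Our construction has $k_1$ rows of bumps of width $h_1$, which requires variance $\delta k_1$ at scale $h_1$. Smoothness then forces $\delta k_1\lesssim h_1^\alpha$. Rows that fill a fixed region have $k_1\asymp h_1^{-p_1}$, so $k_1\lesssim\delta^{-p_1/(\alpha+p_1)}$. Lemma A.2 shows that no other construction has a larger entropy exponent. A pointwise target needs only one row, which is why this term is absent from Theorems 1 and 2.

## 4. Related Issues

### 4.1. What the Lower Bounds Use

The lower bounds hold for centred Gaussian processes and standard Gaussian errors. They also hold if $f$ must be infinitely differentiable, as long as no common bound is placed on its derivatives. Indeed, the finitely many densities used for each $N$ can be mollified with an arbitrarily small change in total variation, and the targets do not depend on $f$. The results do not contradict [4].

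The construction makes the locations within a visit dependent. It also uses the absence of any smoothness condition on covariances between different times. If the locations are conditionally independent, or those covariances are smooth, our upper bounds remain valid, but we do not claim that they are sharp.

### 4.2. What Remains Open

Beyond the thresholds, our bounds differ by a factor $N^{o(1)}$. For bounded $M$, we do not decide whether exact root-$n$ estimation is possible at $\kappa=2$. We also leave open the sharp rates for growing $L$, and the eigenfunction rate for $\alpha\le p_1$. The estimators use the class parameters and serve to establish attainability. We make no claim about their computational cost.

## Appendix

Appendix A contains six lemmas. Appendix B proves the upper bounds, and Appendix C proves the lower bounds. We write $H(\eta,\mathcal F)$ for the logarithm of the covering number of $\mathcal F$ at radius $\eta$ in the supremum norm.

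## A. Technical Lemmas

We use piecewise tensor-product Lagrange interpolation, of degree $r^-$ in each coordinate, with fixed interior nodes rescaled to each cell. These operators are uniformly bounded in the supremum norm. On cells with sides $h_i$, the error is at most $C\|g\|_*\sum_i h_i^{r_i}$, where $r_i$ is the smoothness in coordinate $i$. This follows by interpolating one coordinate at a time.

**Lemma A.1.** *Let $A$ be the product of a $\delta$-box in some variables and the full range of the others. Let $\varrho>0$ be at least the sum of $1/r_i$ over the latter coordinates. Then $H(\eta,\mathcal H(B)|_A)\le C\eta^{-\varrho}$ for $\eta\ge\delta$. If $A$ is the whole domain, this holds for all $\eta>0$.*

*Proof.* For $\eta\le2B$, interpolation approximates the class within $\eta/8$ by a linear space of dimension at most $C\eta^{-\varrho}$. By the volume bound in that space, the part of the class in any ball of radius $\eta$ is covered by $\exp(C\eta^{-\varrho})$ balls of radius $\eta/2$. Sum the logarithms over dyadic radii. ∎

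The next proof uses the Johnson–Lindenstrauss lemma [16] in the following form. Given $m$ vectors in the unit ball of a Hilbert space and $0<\epsilon<1$, there are vectors of norm at most $2$, in dimension at most $C\epsilon^{-2}\log(m+1)$, whose inner products differ from the original ones by at most $\epsilon$. Its use for counting Gram matrices is known; see [17].

**Lemma A.2.** *For $0<\eta<1/2$, $H(\eta,\mathcal P(B))\le C\eta^{-\kappa}\log^8(1/\eta)$.*

*Proof.* Interpolation in $t$ reduces the problem to covering $C\eta^{-b}$ sections at radius $c\eta$. Each section belongs to $\mathcal P_0(B)$. It therefore suffices to prove the bound for $\mathcal P_0(B)$ with exponent $\kappa-b$.

Let $P_k$ be interpolation on the dyadic cubes of side $2^{-k}$ in $\mathcal S$. Put $Q_0=P_0$ and $Q_k=P_k-P_{k-1}$. Choose $J\ge1$ with $2^{-J\alpha}\asymp\eta$ so that every $G\in\mathcal P_0(B)$ is within $\eta/2$ of

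$$(P_J\otimes P_J)G=\sum_{k,l\le J}(Q_k\otimes Q_l)G.$$

It suffices to cover the matrix of nodal values of each summand, entrywise, at radius $\eta'=c\eta/J^2$. By symmetry, take $k\le l$. The matrix has $O(2^{kp_1})$ rows and $O(2^{lp_1})$ columns. Rounding its entries gives a cover of log-cardinality at most $CJ2^{(k+l)p_1}$.

Positivity gives a second cover. Write $G(s,u)=\langle F(s),F(u)\rangle$ for a Hilbert-space-valued map $F$. The entries are $\langle Q_kF(s),Q_lF(u)\rangle$, and

$$\|Q_kF(s)\|^2=(Q_k\otimes Q_k)G(s,s)\le C2^{-k\alpha}.$$

Rescale the row vectors and the column vectors to the unit ball. Apply the Johnson–Lindenstrauss lemma with $\epsilon=c\eta'2^{(k+l)\alpha/2}$, which is below one for small $c$. The resulting dimension is at most $CJ^52^{-(k+l)\alpha}\eta^{-2}$. Round each vector to an $\epsilon$-net of the ball of radius $2$. This gives a cover of log-cardinality at most $CJ^62^{lp_1}2^{-(k+l)\alpha}\eta^{-2}$.

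We use the smaller cover. A weighted geometric mean gives

$$2^{lp_1}\min\{2^{kp_1},\,2^{-(k+l)\alpha}\eta^{-2}\}\le2^{lp_1}\big(2^{-l\alpha}\eta^{-2}\big)^{p_1/(\alpha+p_1)}.$$

The right side increases with $l$. At $l=J$ it has order $\eta^{-a-a/(1+a)}$. Summing over the $(J+1)^2$ blocks proves the lemma. ∎

**Lemma A.3.** *Let $Z_{im}$, $i\le n$, $m\le M$, be i.i.d. on a unit cube, with density in $[c_0,1/c_0]$. Let $\mathcal F$ be a symmetric, convex, uniformly bounded class of continuous functions. Let $\omega$ be bounded and supported on a box $A$. Suppose that $0<\delta\le1$ and*

$$N|A|\delta^2\ge c,\qquad H(\eta,\mathcal F|_A)\le CN|A|(\delta/\eta)^2\quad(\eta\ge\delta).\tag{A.1}$$

*Given the design, let the responses $R_{im}$ be independent across $i$, with means $g(Z_{im})$ and bounded second moments. Let $\Phi$ be a uniformly bounded class with $g\Phi\subset\mathcal F$ and $\int_0^1H(\eta,\Phi)^{1/2}d\eta\le C$. Then the weights (3) satisfy*

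$$E\sup_{\phi\in\Phi}\Big|\sum w_{im}R_{im}\phi(Z_{im})-\int\omega g\phi\Big|\le C\|\omega\|_\infty|A|\,(\delta+n^{-1/2}).$$

*Proof.* Let $P$ be the design law and $P_N$ the empirical law. For any measurable set $D$,

$$E\exp\big[\tfrac N2\{P(D)-2P_N(D)\}\big]\le\exp\big[NP(D)(\tfrac12+e^{-1}-1)\big]\le1 .$$

Hence, for a finite family $\mathcal D$ of sets,

$$E\max_{D\in\mathcal D}\{P(D)-2P_N(D)\}_+\le 2N^{-1}\log(1+|\mathcal D|).\tag{A.2}$$

Let $\eta_k=2^k\delta$, $k\ge0$, run up to the uniform bound of $\mathcal F$. Let $\mathcal D_k$ consist of the sets $A\cap\{|g'|>3\eta_k\}$, with $g'$ in a minimal $\eta_k$-net of $\mathcal F|_A$. Let $V_k$ be the maximum in (A.2) for this family. For each $F\in\mathcal F$, some member of $\mathcal D_k$ lies between $A\cap\{|F|>4\eta_k\}$ and $A\cap\{|F|>2\eta_k\}$. Therefore

$$c_0\,\big|A\cap\{|F|>4\eta_k\}\big|\le2P_N(A\cap\{|F|>2\eta_k\})+V_k .$$

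Pointwise, $|F|\le4\delta+4\sum_k\eta_k1\{|F|>4\eta_k\}$ and $\sum_k\eta_k1\{|F|>2\eta_k\}\le|F|$. It follows that, for all $F\in\mathcal F$,

$$\int_A|F|\le\frac8{c_0}P_N(|F|1_A)+V,\qquad V=4\delta|A|+\frac4{c_0}\sum_k\eta_kV_k .$$

By (A.1) and (A.2), $EV\le C(\delta|A|+N^{-1})\le C\delta|A|$.

Since $\mathcal F$ is symmetric, we may remove the absolute value in (3). The objective is then affine in each argument, and the set of weights is compact and convex. The minimax theorem shows that the optimal value is

$$\sup_{F\in\mathcal F}\Big\{\int\omega F-\frac{8\|\omega\|_\infty}{c_0}P_N(|F|1_A)\Big\}\le\|\omega\|_\infty V .$$

This bounds the conditional bias.

For the centred part, condition on the design and symmetrize over subjects. Put $F_i=\sum_m|w_{im}||R_{im}-g(Z_{im})|$. Given the data, the symmetrized process has sub-Gaussian increments for the metric $(\sum_iF_i^2)^{1/2}\|\phi-\phi'\|_\infty$. Dudley's entropy bound [18] shows that its expected supremum is at most $C(E\sum_iF_i^2)^{1/2}$. The number of visits of one subject that fall in $A$ is binomial, so

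$$E\sum_iF_i^2\le \frac{C\|\omega\|_\infty^2}{N^2}\,n\,(M|A|+M^2|A|^2)\le C\|\omega\|_\infty^2|A|^2(\delta^2+n^{-1}).\qquad∎$$

**Lemma A.4.** *The estimator of Step 1 satisfies $E\|\hat\mu-\mu\|_\infty^2\le C\rho_n$.*

*Proof.* In one group, $n'M|A|=\delta^{-2}$. Lemma A.1 with $\varrho=2$ verifies (A.1). By Lemma A.3 and (2), the expected error at each grid point is at most $C(\delta+n'^{-1/2})$.

The grid has polynomial size in $N$. For large $C_1$, Markov's and Hoeffding's inequalities therefore bound the errors of all medians by $C(\delta+n'^{-1/2})$, with probability at least $1-N^{-1}$. Functions in $\mathcal H(B)$ are bounded and vary by $O(N^{-1})$ on a grid cell. Thus

$$E\|\hat\mu-\mu\|_\infty^2\le C\{(\log N/N)^{2/(2+a+b)}+\log N/n\}.$$

Now use $2+a+b<2\max(2,\kappa)$ and $\log N\le C\log n$. ∎

**Lemma A.5.** *Let $G,\hat G\in\mathcal P_0(B)$, with $G$ satisfying Assumption 4. Put $W=\sup_{\|\phi\|_*\le1}|\langle\phi,(\hat G-G)\phi\rangle|$. Then $|\hat\lambda_j-\lambda_j|\le CW$. If $\hat\lambda_j\ge\lambda_0/2$ and $\langle\hat\psi_j,\psi_j\rangle\ge0$, then also*

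$$|\langle\hat\psi_j-\psi_j,\phi\rangle|\le CW\|\phi\|_*\quad\text{for all }\phi.$$

*Proof.* By (1), every $L^2$ unit vector in the span of $\psi_1,\dots,\psi_j$ has $\|\phi\|_*\le B/\lambda_0$. The max–min formula gives $\hat\lambda_j\ge\lambda_j-CW$. If $\hat\lambda_j>\lambda_j$, exchange the two operators. This proves the first claim.

By the spectral gap, we can write $\phi=\langle\phi,\psi_j\rangle\psi_j+(\lambda_j-G)g$ with $\|g\|_2\le\|\phi\|_2/\lambda_0$. Solving this identity for $\lambda_jg$ and using (1) gives $\|g\|_*\le C\|\phi\|_*$. Also $\|\hat\psi_j\|_*\le C$. By polarization,

$$\langle\hat\psi_j,\phi\rangle-\langle\hat\psi_j,\psi_j\rangle\langle\psi_j,\phi\rangle=(\lambda_j-\hat\lambda_j)\langle\hat\psi_j,g\rangle+\langle\hat\psi_j,(\hat G-G)g\rangle=O(W\|\phi\|_*).$$

The choice $\phi=\hat\psi_j$ gives $1-\langle\hat\psi_j,\psi_j\rangle\le CW$. Substituting this back proves the second claim. ∎

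**Lemma A.6.** *Let $p_\Sigma$ be the $N(0,\Sigma)$ density, in any dimension, with $\Sigma\succeq I$. Let $\mathbf D$ be symmetric with Frobenius norm $\|\mathbf D\|_F\le1/4$. There are functions $p_{\Sigma,r}[\mathbf D]$, with $p_{\Sigma,1}[\mathbf D]$ linear in $\mathbf D$, such that*

$$\Big\|p_{\Sigma+x\mathbf D}-\sum_{r=0}^Jx^rp_{\Sigma,r}[\mathbf D]\Big\|_{L^1}\le4(2\|\mathbf D\|_F)^{J+1}\qquad(0\le x\le1,\ J\ge1).$$

*Proof.* A linear change of variables reduces to $\Sigma=I$ and a diagonal perturbation with entries $d_i$, where $\sum d_i^2\le\|\mathbf D\|_F^2$. The density extends holomorphically in $x$ to $|x|\le1/(2\|\mathbf D\|_F)$. There $z_i=1+xd_i$ has real part at least $1/2$, and the $L^1$ norm of the extension is

$$\prod_i\Big(\frac{|z_i|}{\operatorname{Re}z_i}\Big)^{1/2}\le\exp\Big(\sum_i|xd_i|^2\Big)<2 .$$

By Cauchy's formula and Fubini's theorem, the $r$th Taylor coefficient has $L^1$ norm at most $2(2\|\mathbf D\|_F)^r$. Summing the tail gives the bound. The first coefficient is the derivative of $p_\Sigma$ in the direction $\mathbf D$, so it is linear. ∎

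## B. Proof of the Upper Bounds in Theorems 1–3

Condition on the subjects used in Step 1. Given the design, the products $R_{im}$ have bounded second moments and means $\tilde K(Z_{im})$, where

$$\tilde K(s,u,t)=K(s,u,t)+(\mu-\hat\mu)(s,t)\,(\mu-\hat\mu)(u,t).$$

By Lemma A.4, $E\|\tilde K-K\|_\infty\le C\rho_n$. Choose $B'$ so that, whenever $\|\phi\|_*\le1$, we have $\tilde K\phi(u)\in\mathcal H(B')$ and $\tilde K\phi(s)\phi(u)\in\mathcal P(B')$. This is possible by (1), because multiplication by $\phi(s)\phi(u)$ preserves positive semidefiniteness. By Lemma A.1 and $a<2$, both classes of multipliers have finite entropy integrals.

**Theorem 1.** In Step 2, $|A|=\delta^{2a}$ and $N|A|=\delta^{-\max(2,b)}$. Lemma A.1 with $\varrho=\max(2,b)$ verifies (A.1). By Lemma A.3 and (2), the risk is at most $Ch^{-d}(\delta+\rho_n)$. The restriction on $M$ says that $n^{-1/2}\le\delta$. Since also $\kappa<\tau_1$, we have $\rho_n\le C\delta$. The risk is thus at most $C\delta^{1-d/\alpha}$.

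**Theorem 3.** Take $A=\mathcal S^2\times\mathcal T$ and $\delta=\max\{N^{-1/2},(\log^8N/N)^{1/\kappa}\}$. We check (A.1) for $\mathcal P(B')-\mathcal P(B')$ using Lemma A.2. If $\kappa<2$, the entropy is at most $C\eta^{-2}$. If $\kappa\ge2$, it is at most $CN(\delta/\eta)^\kappa$ for $\eta\ge\delta$. Both bounds imply (A.1). Lemma A.3 gives

$$E\sup_{\|\phi\|_*\le1}|\hat Q(\phi)-\langle\phi,G\phi\rangle|\le C\rho_n .$$

Since $G\in\mathcal P_0(B)$, the definition of $\hat G$ gives $EW\le C\rho_n$. Lemma A.5 completes the proof.

**Theorem 2.** In Step 4, $|A|=\delta^a$ and $N|A|=\delta^{-\max(2,a+b)}$. Again $\rho_n\le C\delta$. Lemmas A.1 and A.3 give

$$EW'\le C\delta h^{-d},\qquad W'=\sup_{\|\phi\|_*\le1}|\hat T(\phi)-\langle G\omega,\phi\rangle| .$$

By (1) and (2), $\|G\omega\|_*\le Ch^{-d}$ and $\langle G\omega,\psi_j\rangle=\lambda_j\partial^d\psi_j(s_0)+O(\delta h^{-d})$. Choose the sign of $\psi_j$ as in Lemma A.5. If $\hat\lambda_j\ge\lambda_0/2$, that lemma bounds the error by $C\{W'+h^{-d}(W+\delta)\}$. Otherwise $W\ge c$ and the error is at most $B/\lambda_0$, so the same bound holds. Take expectations. ∎

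## C. Proof of the Lower Bounds in Theorems 1–3

Let $\theta$ be $\partial^dG(s_0,u_0)$, $|\partial^d\psi_j(s_0)|$ or $\lambda_j$. In the last case put $d=0$.

### C.1. A Family of Covariances

Fix small disjoint closed cubes $I_1,I_2$ in the interior of $\mathcal S$, centred at $s_0,u_0$. Choose smooth orthonormal functions $\chi_1,\dots,\chi_j$ with disjoint supports, such that $\chi=\chi_j$ is positive on $I_1\cup I_2$ and $\partial^d\chi(s_0)>0$. Put

$$\lambda_*=3\lambda_0,\qquad G_0=\lambda_*\sum_{r\le j}(j+1-r)\,\chi_r\otimes\chi_r .$$

For small $\delta$ and $h=\delta^{1/\alpha}$, take three families of disjoint cubes:

- $k_1$ cubes of side $h_1$ in $I_1$;
- $k_2$ cubes of side $h$ in $I_2$;
- $k_3\asymp\delta^{-b}$ cubes of side $\delta^{1/\beta}$ in $\mathcal T$.

A *cell* $\gamma=(q,r,v)$ is a product of one cube from each family. Its volume is denoted by $\mathsf v$. The parameters are as follows, and a single cube is centred at $s_0$ or $u_0$.

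| Target | $h_1$ | $k_1$ | $k_2$ | $\mathsf v$ |
|---|---|---|---|---|
| kernel | $h$ | $1$ | $1$ | $\delta^{2a+b}$ |
| eigenfunction | $h$ | $1$ | $\asymp\delta^{-a}$ | $\delta^{2a+b}$ |
| eigenvalue | $\delta^{1/(\alpha+p_1)}$ | $\asymp h_1^{-p_1}$ | $\asymp\delta^{-a}$ | $\delta^\kappa$ |

In all cases, $h_1\ge h$ and $\delta k_1\asymp h_1^\alpha$.

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$, with $\varphi(0)>0$ and $\varphi^{(d)}(0)>0$. Rescale its tensor powers to the three families of cubes, obtaining bumps $e_q$, $e'_r$ and $e''_v$. If $p_2=0$, take $k_3=1$ and $e''_1=1$.

For $x_{qv}\in[0,1]$ and signs $\sigma_{qv},U_{qrv}\in\{-1,1\}$, put $U_{qv}=\sum_rU_{qrv}e'_r$ and

$$\begin{aligned}K(\cdot,\cdot,t)={}&G_0+\delta k_1\sum_qe_q\otimes e_q\\&+\delta\sum_{q,v}x_{qv}e''_v(t)\Big\{\sigma_{qv}(e_q\otimes U_{qv}+U_{qv}\otimes e_q)+\frac{U_{qv}\otimes U_{qv}}{k_1}\Big\}.\end{aligned}\tag{C.1}$$

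This kernel is positive semidefinite. Indeed, for $t$ in cube $v$, put $x=x_{qv}e''_v(t)$ and $g=k_1^{1/2}e_q+\sigma_{qv}k_1^{-1/2}U_{qv}$. The terms with index $q$ then sum to $\delta\{(1-x)k_1e_q\otimes e_q+x\,g\otimes g\}$. Outside the time cubes, the second line of (C.1) vanishes.

The $k$th derivatives of the first sum in (C.1) are $O(h_1^{\alpha-k})$. By disjointness of supports, those of the second sum are $O(h^{\alpha-k})$ in a location coordinate and $O(\delta^{1-k/\beta})$ in a time coordinate. Hence $\|K\|_*\le C$.

We next realize $K$ by a process. Write $K(s,u,t)=F(s,t)^\top F(u,t)$ with $F$ continuous and finite-dimensional, by taking the square root of the coefficient matrix in (C.1). Partition $\mathcal T$ into $N^3$ pieces of equal measure. Set $X(s,t)=F(s,t)^\top\zeta$, with an independent standard Gaussian vector $\zeta$ on each piece, and use standard Gaussian errors. With probability $1-O(N^{-1})$, all visits fall in different pieces. Given such a design, the visits are independent. If $p_2=0$, no partition is needed because $M=1$.

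Let $\Delta=G-G_0$. Its operator norm is $O(\delta)$: the first sum in (C.1) contributes at most $\delta k_1h_1^{p_1}\le\delta$, and the second is uniformly $O(\delta)$. Thus Assumptions 1, 3 and 4 hold for small $\delta$. Perturbation of a simple eigenvalue gives, for a suitable sign of $\psi_j$,

$$\lambda_j=\lambda_*+\langle\chi,\Delta\chi\rangle+O(\delta^2),\qquad\|\psi_j-\chi\|_2=O(\delta).\tag{C.2}$$

The operator $\Delta$ annihilates $\chi_1,\dots,\chi_{j-1}$, so $\psi_j$ is orthogonal to them. The eigenequation is therefore $\lambda_j\psi_j=\lambda_*\langle\chi,\psi_j\rangle\chi+\Delta\psi_j$, where $\langle\chi,\psi_j\rangle=1-O(\delta^2)$. In the eigenfunction case, $|\partial^d\Delta|\le C\delta h^{-d}$, and we obtain

$$\partial^d\psi_j(s_0)=\partial^d\chi(s_0)\Big\{1-\frac{\langle\chi,\Delta\chi\rangle}{\lambda_*}\Big\}+\frac{\partial^d(\Delta\chi)(s_0)}{\lambda_*}+O(\delta^2h^{-d}).\tag{C.3}$$

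This is positive for small $\delta$, so it equals $\theta$.

### C.2. The Classical Terms

These follow from the two-point method [19] with a uniform design.

For the eigenvalue, take a Gaussian process that is constant in $t$ and has covariance $G_0$. Change its $j$th eigenvalue by $cn^{-1/2}$. Even for complete observations, the Kullback–Leibler divergence is $O(c^2)$. Hence $\mathcal R(\lambda_j)\ge cn^{-1/2}$.

For the other targets, use (C.1) with $k_3=1$, $e''_1=1$, $x_{11}=1$, all $U_\gamma=1$, and $\sigma_{11}=\pm1$. The two values of $\theta$ differ by at least $c\delta h^{-d}$. For the eigenfunction this follows from (C.3), since $\langle\chi,\Delta\chi\rangle$ changes by only $O(\delta^{1+a})$.

The covariance matrices of a visit have eigenvalues in $[1,C]$. Under the two signs they differ by $O(\delta)$, and they differ at all with probability $O(k_2\delta^{2a})$. On the event that the visits are independent, the expected conditional divergence is therefore at most $CNk_2\delta^{2+2a}$. Take $\delta=cN^{-1/(2+2a)}$ for the kernel and $\delta=cN^{-1/(2+a)}$ for the eigenfunction. This proves the lower bounds without $\ell_N$ when $b\le2$ and $a+b\le2$, respectively.

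### C.3. Two Priors That Hide the Signal in Empty Cells

It remains to treat the eigenvalue, the kernel with $b>2$, and the eigenfunction with $a+b>2$. In each case, $k_1k_3$ grows as a positive power of $1/\delta$. Choose $\delta$ and an integer $k$ by

$$N\mathsf v=e^{-\sqrt{\log N}},\qquad k=L^2\lceil3\sqrt{\log N}\rceil .$$

Let $y_0<\dots<y_k=1$ be equally spaced, with $y_0=c_0^{1/L^2}$. Let $\pi_i$ be the value at zero of the $i$th Lagrange polynomial for these nodes, and put $\Lambda=\sum_i|\pi_i|$. Then

$$\sum_i\pi_iy_i^r=1\{r=0\}\quad(0\le r\le k),\qquad (1-y_0)^{-k}\le\Lambda\le\Big(\frac{2e}{1-y_0}\Big)^k.\tag{C.4}$$

The lower bound follows from $|\pi_0|=\prod_{i\ge1}y_i/(y_i-y_0)$. The upper bound follows by summing $|\pi_i|\le\{k/(1-y_0)\}^k/\{i!(k-i)!\}$. In particular, $\Lambda\to\infty$ and $\Lambda\le e^{C\sqrt{\log N}}$.

For an array $V=(V_\gamma)$ with entries in $\{y_0,\dots,y_k\}$, define the design density

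$$f_V(s_1,\dots,s_L,t)=\frac1{\mathcal Z(V)}\prod_\gamma V_\gamma^{\#\{(l,l'):\ (s_l,s_{l'},t)\in\gamma\}} .$$

Both the product and its integral $\mathcal Z(V)$ lie in $[c_0,1]$, so Assumption 2 holds. Give $V$ the prior

$$P(V_\gamma=y_{i_\gamma}\text{ for all }\gamma)\ \propto\ \mathcal Z(V)^N\prod_\gamma|\pi_{i_\gamma}|,$$

and set $U_\gamma=\operatorname{sign}\pi_{i_\gamma}$.

The factor $\mathcal Z(V)^N$ cancels the normalization in the likelihood of the design. Let $N_\gamma$ count the triples $(S_{iml},S_{iml'},T_{im})$ in cell $\gamma$. Given the design, the $V_\gamma$ are independent, with probabilities proportional to $|\pi_i|y_i^{N_\gamma}$. By (C.4),

$$E(U_\gamma\mid\text{design})=\begin{cases}1/\Lambda,&N_\gamma=0,\\0,&1\le N_\gamma\le k.\end{cases}\tag{C.5}$$

The signs in empty cells still affect the data through the term $U_{qv}\otimes U_{qv}$, which was added for positivity. We hide this effect by randomizing the amplitudes. Fix an integer $J\ge1$, to be chosen in Section C.4. Solve the Vandermonde system

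$$\sum_{i=0}^J\nu_i(i/J)^r=1\{r=1\}\qquad(0\le r\le J),\tag{C.6}$$

and put $\Gamma=\sum_i|\nu_i|$. Under the prior $\Pi_\pm$, draw $V$ as above. Independently of $V$, and independently for each $(q,v)$, set

$$(x_{qv},\sigma_{qv})=(i/J,\ \pm\operatorname{sign}\nu_i)\quad\text{with probability }|\nu_i|/\Gamma .$$

Then $E_\pm(x_{qv}\sigma_{qv})=\pm1/\Gamma$. The design has the same law under both priors.

Let $\mathcal E$ be the event that the design has the following properties.

1. Every $N_\gamma$ is at most $k$.
2. At least half of the cells are empty.
3. Each time cube contains at most $Ck_2h_1^{-p_1}$ visits that have a location in one of the $k_2$ cubes in $I_2$.
4. If $p_2\ge1$, all visits fall in different pieces of the partition in Section C.1.

We claim that $P(\mathcal E)\to1$, uniformly in $V$. A visit meets a given cell with probability at most $C\mathsf v$ and contributes at most $L^2$ to its count. So property 1 fails with probability at most $\mathsf v^{-1}(CN\mathsf v)^{k/L^2}\to0$. The expected fraction of occupied cells is $O(N\mathsf v)\to0$, which gives property 2. Each count in property 3 is binomial, with mean at most $CNk_2\delta^{a+b}\le Ck_2h_1^{-p_1}$. This last bound grows at least as a positive power of $N$, so Chernoff's inequality and a union bound apply. Property 4 was checked in Section C.1.

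### C.4. The Two Mixtures Are Indistinguishable

Fix a design in $\mathcal E$. The groups of parameters $\{x_{qv},\sigma_{qv},(U_{qrv})_r\}$ are conditionally independent across $(q,v)$. We change their laws from $\Pi_+$ to $\Pi_-$ one group at a time.

Given all other groups, the response vector is centred Gaussian with covariance

$$\Sigma+x_{qv}(\sigma_{qv}\mathbf A+\mathbf B).$$

Here $\Sigma\succeq I$ is the covariance at $x_{qv}=0$, and it does not depend on the current group. The matrices $\mathbf A$ and $\mathbf B$ are block diagonal over visits. They come from the cross term and the quadratic term of (C.1), respectively.

Every nonzero entry of $\mathbf A$ is a fixed multiple of $U_\gamma$ for an occupied cell $\gamma$. Hence (C.5) gives $E(\mathbf A\mid\text{design})=0$. Properties 1 and 3 give

$$\|\mathbf A\|_F^2\le2kk_2\delta^2,\qquad\|\mathbf B\|_F^2\le C\delta^2k_2h_1^{-p_1}k_1^{-2}.$$

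These are $O(k\delta^{2-a})$ for the kernel and the eigenvalue, where $a<2$. They are $O(k\delta^{2-2a})$ for the eigenfunction, where $a<1$. Thus $\|\mathbf B\pm\mathbf A\|_F\le\delta^{\epsilon_0}$ for large $N$, with a constant $\epsilon_0>0$ that does not depend on $J$.

The change in the conditional density of the responses is

$$\frac1\Gamma E_U\sum_{i=0}^J\nu_i\big\{p_{\Sigma+(i/J)(\mathbf B+\mathbf A)}-p_{\Sigma+(i/J)(\mathbf B-\mathbf A)}\big\},$$

where $E_U$ averages over the signs of the current group, given the design. Expand by Lemma A.6. By (C.6), all terms of order at most $J$ vanish except the linear term. That term is $2\Gamma^{-1}p_{\Sigma,1}[E_U\mathbf A]=0$. The change therefore has $L^1$ norm at most $8(2\delta^{\epsilon_0})^{J+1}$.

There are $k_1k_3\le C\delta^{-\kappa}$ groups. Choose $J$ with $\epsilon_0(J+1)>\kappa$. Summing over groups and averaging over the design shows that the total variation distance between the two laws of the data tends to zero.

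### C.5. The Targets Are Separated

Define

$$\Upsilon=\frac1{k_1k_3}\sum_{q,v}\langle U_{qv},\chi\rangle^2 .$$

The quadratic term of (C.1) contributes $O(\delta\Upsilon)$ to $\langle\chi,\Delta\chi\rangle$. In the eigenfunction case, the other terms contribute $O(\delta^{1+a})$. By (C.1)–(C.3), all three targets have the form

$$\theta=\theta_0+\delta h^{-d}\{\Xi+O(\Upsilon+\delta+\delta^a)\},\qquad \Xi=\sum_{q,r,v}\xi_{qrv}\,x_{qv}\sigma_{qv}U_{qrv},$$

where $\theta_0$ is nonrandom. For the kernel, the eigenfunction and the eigenvalue, respectively, the coefficients $\xi_{qrv}$ are

$$h^d\partial^de_1(s_0)\,e'_1(u_0)\int e''_v,\qquad \frac{h^d\partial^de_1(s_0)}{\lambda_*}\langle e'_r,\chi\rangle\int e''_v,\qquad 2\langle e_q,\chi\rangle\langle e'_r,\chi\rangle\int e''_v .$$

In each case they are positive and of order $(k_1k_2k_3)^{-1}$.

Condition on a design in $\mathcal E$. Property 2, (C.5) and conditional independence give

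$$\pm E_\pm\Xi\ge\frac c\Lambda,\qquad \operatorname{var}_\pm\Xi\le\frac C{k_1k_3}=o(\Lambda^{-2}),\qquad E_\pm\Upsilon\le C(\Lambda^{-2}+\delta^a)=o(\Lambda^{-1}).$$

Also $\delta+\delta^a=o(\Lambda^{-1})$. By Chebyshev's and Markov's inequalities,

$$\pm(\theta-\theta_0)\ge c\,\delta^{1-d/\alpha}/\Lambda$$

with probability tending to one under $\Pi_\pm$.

By Section C.4, the test that compares an estimator with $\theta_0$ errs with probability at least $1/2-o(1)$ under one of the two priors. Consequently,

$$\mathcal R(\theta)\ge c\,\delta^{1-d/\alpha}/\Lambda .$$

Finally, $\mathsf v=N^{-1}e^{-\sqrt{\log N}}$ and $\Lambda\le e^{C\sqrt{\log N}}$. For the eigenvalue, $\delta=\mathsf v^{1/\kappa}$. For the other two targets, $\delta=\mathsf v^{1/(2a+b)}$, and $2a+b$ equals $\tau_1$ or $\tau_2$ in the cases under consideration. Together with Section C.2, this proves all three lower bounds. ∎
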